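\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\pr}{\pi_{\mathrm{ref}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Reg}{Reg}

\title{The Order of Robustness of Reinforcement Learning from Human Feedback with a Known Reference Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning from human feedback (RLHF) fine-tunes a language model by maximizing a Bradley--Terry reward. Recent methods address misspecification with a known reference policy and an auxiliary preference model. We determine how well these two resources allow one to compete with the best policy in a class. Preferences may be intransitive, and the reward is their unrestricted Bradley--Terry fit. We assume preference probabilities bounded away from zero and one, conditionally independent labels, and policies with bounded likelihood ratios. For each of $n$ prompts, reference responses are compared along a fixed or random graph of finite mean size. Let $s$ be the largest integer such that every star forest with $s$ edges occurs in this graph with positive probability. If $s$ is finite and the auxiliary model has uniform error $\eps$, the minimax regret against $M$ policies, over prompt and response spaces of arbitrary size, has order
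\[
\min\big\{\eps,\ \sqrt{\log M/n}+\eps^{s+1}\big\}.
\]
Thus a single pair leaves an error $\eps^2$, and a round robin on $K$ responses leaves $\eps^{\lfloor K/2\rfloor+1}$. With $k$ labels per prompt the optimum is $\eps^{k+1}$, even for adaptive protocols. We also construct a nonadaptive random design, with fewer than 61 comparisons per prompt on average, that attains regret $O(\sqrt{\log M/n})$ without any reward model or auxiliary model. The constants depend on the design and the boundedness assumptions, and are not explicit.
\end{abstract}

\section{Introduction}
Large language models (LLMs) are commonly aligned with their users by reinforcement learning from human feedback (RLHF; Christiano et al., 2017; Ouyang et al., 2022). A reference policy generates responses, annotators compare them, and a reward is fitted to the comparisons through the Bradley--Terry (BT) model (Bradley and Terry, 1952). The LLM is then trained to increase this reward. Two things can go wrong in the fit. The reward may lie outside the chosen parametric family, and human preferences may not follow the BT model at all.

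Ye et al.\ (2025) observe that the reference policy is usually known, and that this knowledge is useful under misspecification. Their variance-reduced preference optimization (VRPO) combines it with an auxiliary preference model to form a control variate for the reward loss. This lowers the variance of the fitted parameter but does not move its limit $\bar\theta$. Their suboptimality bound therefore retains a term $R(\bar\theta)$ that no sample size removes. Their main policy theorem also assumes that $\bar\theta$ optimizes the expected reward, a condition they describe as restrictive.

The remaining term matters even if the auxiliary model is perfect. Take two prompts with probabilities $1/3$ and $2/3$, two equally likely responses, and BT preferences with reward differences $3$ and $-6/5$. Suppose that neither the reward model nor the policy class can tell the prompts apart. The first response has the higher expected reward, by $1/5$, but it wins only about $47\%$ of comparisons. In the large-sample limit, VRPO favors the second response. So does a method that maximizes the win rate.

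We ask whether the same two resources can remove this bias. \emph{Given the reference policy and an imperfect auxiliary model, how close can one get to the highest expected reward in a policy class?} The answer depends on which responses are compared within a prompt, and it is determined by one combinatorial quantity. A \emph{star forest} is a graph made of vertex-disjoint stars. The \emph{star index} $s$ of a design is the largest integer such that every star forest with $s$ edges can occur in its comparison graph.

\textbf{Our contribution.} The following results hold for conditionally independent labels, preference probabilities bounded away from zero and one, and bounded likelihood ratios. Table~\ref{tab} summarizes them.
\begin{enumerate}[leftmargin=*]
\item We propose star-forest preference optimization (SFPO). It turns an auxiliary model with error $\eps$ into an objective with bias $O(\eps^{s+1})$. Preferences may be intransitive, and the bound does not depend on the numbers of prompts and responses (Theorem~\ref{thm:upper}).
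\item We prove that the exponent $s+1$ is optimal for every design with finite star index, even for algorithms that may leave the policy class (Theorem~\ref{thm:minimax}). We also find the optimal exponent among adaptive protocols with given budgets of labels and responses (Theorem~\ref{thm:budget}).
\item We show that uniform consistency without an accurate auxiliary model is possible exactly when $s=\infty$. One such design has finite mean cost and attains the optimal root-$n$ regret (Theorem~\ref{thm:free}). For smooth policy classes whose objective has quadratic growth, it comes within $O(1/n)$ of the best policy in the class (Corollary~\ref{cor}).
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Comparisons within a prompt & Labels & Star index & Minimax regret as $n\to\infty$\\
\midrule
One pair, labeled $k$ times & $k$ & $1$ & $\eps^2$\\
$k$ disjoint pairs & $k$ & $1$ & $\eps^2$\\
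One response against $k$ others & $k$ & $1$ & $\eps^2$\\
Round robin on $K$ responses & $\binom K2$ & $\lfloor K/2\rfloor$ & $\eps^{\lfloor K/2\rfloor+1}$\\
Random star forest with $k$ edges & $k$ & $k$ & $\eps^{k+1}$\\
The design $\cG_\infty$ of Section~\ref{sec:method} & $<61$ on average & $\infty$ & $0$\\
\bottomrule
\end{tabular}
\caption{The cost of an auxiliary model with uniform error $\eps$, up to constants, in the setting of Section~\ref{sec:prelim}.}\label{tab}
\end{table}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:method} describes SFPO, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:conc} concludes. The proofs are in the Supplementary Material.

\section{Related Work}\label{sec:related}
We discuss RLHF under misspecification first, and then the statistical ideas that we use.

\textbf{Reward-based RLHF under misspecification.} Gopalan et al.\ (2025) show that direct preference optimization can lower the expected reward when the policy class is restricted. The guarantee of Ren and Xie (2026) under misspecified preferences contains a term linear in the misspecification. Siththaranjan et al.\ (2024) show that the unrestricted BT fit orders responses by their Borda scores, and Pukdee et al.\ (2026) study what this fit recovers in general. Our Lemma~\ref{lem:rep} adds that the map from Borda scores to rewards is smooth, uniformly over response spaces. Zhang and Ying (2024) avoid reward models by collecting many labels per pair and inverting a correctly specified link.

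\textbf{Preference-based RLHF.} Azar et al.\ (2024) and Xu et al.\ (2025) maximize the win rate against the reference policy. This objective is linear in the preference function. Xu et al.\ obtain a doubly robust estimator of it, so a known reference policy compensates for any error in the preference model. We keep the reward objective, for which we show that no fixed number of labels per prompt gives such compensation.

\textbf{Debiasing and structure-agnostic bounds.} Zhang et al.\ (2025) and Frauen et al.\ (2026) construct first-order debiased estimators of contextual BT and ranking functionals. The first-order version of SFPO is of the same kind. Higher-order corrections are developed by Robins et al.\ (2008) and Mackey et al.\ (2018). Closest to our upper bound, Bonhomme et al.\ (2024) use repeated measurements to orthogonalize against incidental parameters to higher order. Here each prompt carries an unrestricted preference function, of which only a few entries are sampled. Our minimax formulation follows Balakrishnan et al.\ (2023), and the lower bounds use the moment-matching principle of Lepski et al.\ (1999). To our knowledge, the optimal order of robustness of a comparison design has not been determined before.

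\textbf{Unbiased Monte Carlo.} Randomized truncation is due to McLeish (2011) and Rhee and Glynn (2015). We use the antithetic form of Blanchet and Glynn (2015), nested as in Syed and Wang (2023). Lemma~\ref{lem:rep} is what makes it applicable to the BT fit.

\section{Reinforcement Learning from Human Feedback Preliminaries}\label{sec:prelim}
This section specifies the data generating process (DGP), the reward and the performance criterion.

\textbf{The DGP.} The prompt and response spaces are finite sets of arbitrary size. The prompt distribution is unknown. The reference policy $\pr(y|x)>0$ is known. A \emph{preference function} $p(x,y,y')$ gives the probability that $y$ is preferred to $y'$. For a known $\gamma\in(0,1/2)$, we require only that
\begin{equation}\label{eq:pref}
p(x,y,y')+p(x,y',y)=1,\qquad \gamma\le p(x,y,y')\le1-\gamma .
\end{equation}
The second condition holds, for instance, when each label is flipped with probability $\gamma$. We write $p^*$ for the true preference function. The auxiliary model $p_\eta$ is another preference function, fixed independently of the data.

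A \emph{design} $\cG$ is the law of a finite multigraph $G$ with no loops and at least one edge. The data consist of $n$ independent records, each generated as follows. We draw a prompt $X$ and an independent graph $G\sim\cG$. Each vertex $v$ receives an independent response $Y_v\sim\pr(\cdot|X)$. Each edge $vv'$ receives a conditionally independent binary label $Z_{vv'}=1-Z_{v'v}$ with mean $p^*(X,Y_v,Y_{v'})$. Standard RLHF data correspond to a single edge. The star index of the design is
\[
s(\cG)=\sup\{k:\ \PP(F\subseteq G)>0\text{ for every star forest $F$ with $k$ edges}\}.
\]
Star forests have no isolated vertices, and $F\subseteq G$ means that $G$ has a subgraph, not necessarily induced, isomorphic to $F$.

\textbf{The reward.} Let $\sigma$ be the sigmoid function. We often fix a prompt and omit it from the notation. The symbols $Y,Y',Y_1,\dots$ then denote independent reference responses. The reward $r^*$ minimizes the population BT cross-entropy over \emph{all} functions. Equivalently,
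\begin{equation}\label{eq:foc}
\E\,\sigma\{r^*(y)-r^*(Y')\}=b^*(y):=\E\,p^*(y,Y')\quad\text{for every }y .
\end{equation}
We call $b^*$ the Borda score. By \eqref{eq:pref}, the loss is strictly convex and coercive modulo constants, so $r^*$ exists and is unique up to a function of the prompt. If the BT model holds, $r^*$ is the true reward. Otherwise it is the reward that RLHF would learn with unlimited data and an unrestricted reward model. Define $b_\eta$ and $r_\eta$ from $p_\eta$ in the same way.

\textbf{The criterion.} Let $J(\pi)$ be the expected reward $r^*$ under the policy $\pi$. We are given a class $\Pi$ of at most $M\ge2$ policies, with likelihood ratios $w_\pi=\pi/\pr\le\Lambda$ for a fixed $\Lambda\ge3$. The regret of a policy $\widehat\pi$ is
\[
\Reg(\widehat\pi)=\max_{\pi\in\Pi}J(\pi)-J(\widehat\pi).
\]
For $\eps\in(0,1]$, let $\cR_n(\cG,\eps,M)=\inf\sup\E\Reg(\widehat\pi)$. The infimum is over algorithms that receive $\pr$, $p_\eta$, $\Pi$ and the data, and return any policy. The supremum is over all spaces, prompt distributions, $\pr$, $\Pi$, $p^*$ and $p_\eta$ as above with $\|p_\eta-p^*\|_\infty\le\eps$. The case $\eps=1$ amounts to having no auxiliary model.

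\section{Star-Forest Preference Optimization}\label{sec:method}
Equation \eqref{eq:foc} couples the rewards of all responses to a prompt, while a record contains only a few of them. The following representation resolves this difficulty.

\begin{lemma}[Smooth representation of the reward]\label{lem:rep}
For every integer $q\ge2$ there are a separable Hilbert space $\cH$ and maps $u:\mathbb R\to\cH$ and $\Psi:\mathbb R\times\cH\to\mathbb R$, depending only on $(\gamma,q)$, with the following properties. Their derivatives of orders $0,\dots,q$ are bounded and continuous. For every reference policy and every preference function with Borda score $b$, a version of its reward is
\[
r(y)=\Psi\big(b(y),\ \E\,u(b(Y))\big).
\]
\end{lemma}

We use this version of $r^*$ and $r_\eta$ from now on. Powers of one Borda score can be estimated by comparing one response with several others, which is a star. Products of averages over $Y$ require several independent stars. This is how star forests arise.

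\textbf{SFPO of order $k$.} Let $1\le k\le s(\cG)$ be finite and take $q=k+1$. Put $\mu_\eta=\E u(b_\eta(Y))$. Let $\mathcal D_k$ be the set of tuples $d=(d_0,\dots,d_m)$ with $m\ge0$, $d_0\ge0$, $d_1,\dots,d_m\ge1$ and $\sum_i d_i\le k$. With $\D$ denoting differentiation in the second argument of $\Psi$, define
\[
\kappa_d(y_0,\dots,y_m)=\frac{\partial_b^{d_0}\D^m\Psi(b_\eta(y_0),\mu_\eta)\big[u^{(d_1)}(b_\eta(y_1)),\dots,u^{(d_m)}(b_\eta(y_m))\big]}{m!\,d_0!\cdots d_m!}.
\]
These coefficients involve only $p_\eta$ and $\pr$.

Let $F_d$ be the star forest whose stars have $d_0,\dots,d_m$ edges, with the first star omitted if $d_0=0$. When $F_d\subseteq G$, choose a copy of it by a rule that depends only on $G$. Write $Y_0,\dots,Y_m$ for the responses at its centers, and orient its edges from center to leaf. If $d_0=0$, draw an unlabeled $Y_0$ from the reference policy. SFPO maximizes over $\Pi$ the objective
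\begin{equation}\label{eq:sfpo}
\widehat J_k(\pi)=\E_n\sum_{d\in\mathcal D_k}\frac{\I(F_d\subseteq G)}{\PP(F_d\subseteq G)}\,w_\pi(Y_0)\,\kappa_d(Y_0,\dots,Y_m)\prod_{vv'\in F_d}\big\{Z_{vv'}-p_\eta(Y_v,Y_{v'})\big\},
\end{equation}
where $\E_n$ averages over the records. The term $d=(0)$ is the plug-in objective based on $r_\eta$. The terms with $j$ edges remove its bias of order $j$.

\textbf{Model-free SFPO.} Let $L\ge1$ have law $\varpi_l=\PP(L=l)=(2^{5/4}-1)2^{-5l/4}$. Given a map $f$ and a random element $V$, draw $L$ and then $2^L$ independent copies $V_1,V_2,\dots$ of $V$. Let $\bar V$ be their mean, and let $\bar V'$ and $\bar V''$ be the means of the two halves. The estimator of Blanchet and Glynn (2015) for $f(\E V)$ is
\[
\mathcal U(f,V)=f(V_1)+\varpi_L^{-1}\big\{f(\bar V)-\tfrac12f(\bar V')-\tfrac12f(\bar V'')\big\}.
\]
Take $q=2$. Let $Z(y)$ be the label obtained by comparing $y$ with a fresh reference response. First set $U=\mathcal U(u,Z(Y))$, where $Y$ is drawn once from $\pr$ and is shared by all copies of $Z(Y)$. Then set
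\begin{equation}\label{eq:rhat}
\widehat r(y)=\mathcal U\big(\Psi,(Z(y),U)\big),
\end{equation}
where each copy of $U$ has its own response $Y$ and its own level.

The comparisons used by \eqref{eq:rhat} form a star forest. There is a root star with $2^L$ edges, and there are $2^L$ further stars whose sizes are independent copies of $2^L$. We call its law $\cG_\infty$. It is drawn before any response or label is seen. Since $\E2^L=(2^{5/4}-1)/(2^{1/4}-1)<7.3$, it has fewer than $7.3\times8.3<61$ edges on average. Model-free SFPO maximizes
\[
\widehat J_\infty(\pi)=\E_n\big[w_\pi(Y_0)\,\widehat r(Y_0)\big],
\]
where $Y_0$ is the response at the root. For a finite class, we first clip $\widehat r$ at $\pm\sqrt{n/\log M}$.

\section{Theoretical results}\label{sec:theory}
All results are stated in the setting of Section~\ref{sec:prelim}. No constant depends on the size of the prompt space or the response space.

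\subsection{Robustness and Minimax Guarantees}

\begin{theorem}[Higher-order robustness]\label{thm:upper}
For finite $1\le k\le s(\cG)$, SFPO of order $k$ satisfies
\[
\E\Reg(\widehat\pi)\le C\Lambda\Big\{\sqrt{\log M/n}+\E\big|(p_\eta-p^*)(X,Y,Y')\big|^{k+1}\Big\},
\]
where $C$ depends only on $\gamma$, $k$ and $\cG$.
\end{theorem}

The algorithm need not know the error of the auxiliary model. An error of order $n^{-1/(2k+2)}$ suffices for root-$n$ regret, compared with $n^{-1/4}$ for first-order debiasing. The next theorem shows that the design cannot support a higher order.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $\cG$ have finite star index $s$. Then $\cR_n(\cG,\eps,M)\ge c\,\eps^{s+1}$ for every $n$. If also $G$ has a finite expected number of edges, then for all $n\ge1$, $M\ge2$ and $\eps\in(0,1]$,
\begin{equation}\label{eq:rate}
\cR_n(\cG,\eps,M)\asymp\min\big\{\eps,\ \sqrt{\log M/n}+\eps^{s+1}\big\}.
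\end{equation}
The constants depend only on $\gamma$, $\Lambda$ and $\cG$.
\end{theorem}

The star indices in Table~\ref{tab} are easily checked. A star contains no two disjoint edges, and disjoint pairs contain no star with two edges. A star forest with $k$ edges has at most $2k$ vertices, with equality for disjoint pairs, which gives the index of a round robin. In particular, a third response does not improve the exponent, while a fourth does.

Randomizing the design saves labels. A fixed graph with index at least $k$ contains $i$ disjoint stars with $\lfloor k/i\rfloor$ edges each. Its $i$th largest degree is therefore at least $\lfloor k/i\rfloor$, so it has at least $\frac12\sum_{i\le k}\lfloor k/i\rfloor$ edges. This degree argument is familiar from universal graphs (Chung and Graham, 1978). Conversely, disjoint stars of sizes $\lfloor k/i\rfloor$, $i\le k$, have index $k$. A fixed design thus needs $\Theta(k\log k)$ labels for the exponent that a random design reaches with $k$. Adaptivity gives no further gain.

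\begin{theorem}[Budgets of labels and responses]\label{thm:budget}
Consider protocols that use at most $k\ge1$ labels and at most $K\ge2$ distinct responses for each of the $n$ sampled prompts. The comparisons may be chosen arbitrarily and adaptively.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The minimax regret over these protocols is given by \eqref{eq:rate} with $s=\min(k,\lfloor K/2\rfloor)$. A uniformly random star forest with $s$ edges attains it.
\item Restrict to instances with two responses, in which the BT model holds exactly. For every $n$, the minimax regret is at least $c\,\eps^{k+1}$ if the output must lie in $\Pi$, and at least $c\,\eps^{k+2}$ for unrestricted output.
\end{enumerate}
The constants depend only on $\gamma$, $\Lambda$ and $k$.
\end{theorem}

Part (b) shows that an obstruction remains even without intransitivity. Under a fixed cap on the labels per prompt, a correct reference policy cannot make up for an incorrect auxiliary model.

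\subsection{Suboptimality Guarantees without a Model}
The obstruction disappears when the cap is imposed only on average.

\begin{theorem}[Model-free RLHF]\label{thm:free}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every prompt and response, $\E\widehat r(y)=r^*(y)$ and $\E\widehat r(y)^2\le C$, where $C$ depends only on $\gamma$.
\item Model-free SFPO satisfies $\E\Reg(\widehat\pi)\le C\Lambda\sqrt{\log M/n}$. Moreover, $\cR_n(\cG_\infty,\eps,M)\asymp\min\{\eps,\sqrt{\log M/n}\}$, with constants depending only on $\gamma$ and $\Lambda$.
\item For any design and any fixed $M$ and $\eps$, we have $\cR_n(\cG,\eps,M)\to0$ as $n\to\infty$ if and only if $s(\cG)=\infty$.
\end{enumerate}
\end{theorem}

We finally consider parametric policies $\pi_\theta$, with an optional KL penalty of weight $\beta\ge0$. Write $\mathrm{KL}_\theta(x)=\mathrm{KL}(\pi_\theta(\cdot|x)\|\pr(\cdot|x))$ and $J_\beta(\theta)=J(\pi_\theta)-\beta\,\E\,\mathrm{KL}_\theta(X)$.

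\begin{corollary}[Smooth policy classes]\label{cor}
Let $\Theta$ be a compact convex subset of a Euclidean space. Suppose that $w_{\pi_\theta}$ and $\beta\,\mathrm{KL}_\theta$ have uniformly bounded first and second derivatives in $\theta$. Suppose also that $J_\beta(\theta^*)-J_\beta(\theta)\ge c_0\|\theta-\theta^*\|^2$ on $\Theta$, for some $\theta^*\in\Theta$ and $c_0>0$. Let $\widehat\theta$ maximize $\widehat J_k(\pi_\theta)-\beta\,\E_n\mathrm{KL}_\theta(X)$. For finite $k\le s(\cG)$,
\[
\E\{J_\beta(\theta^*)-J_\beta(\widehat\theta)\}\le C\big(n^{-1}+\|p_\eta-p^*\|_\infty^{2k+2}\big).
\]
For $\widehat J_\infty$ under $\cG_\infty$, the bound is $C/n$. Here $C$ depends only on $\gamma$, $k$, the design, $\Theta$, $c_0$ and the derivative bounds.
\end{corollary}

With $\beta=0$, this can be compared with Theorem 6.3 of Ye et al.\ (2025). The estimation error has the same order $1/n$. The leading term $R(\bar\theta)$ of their suboptimality gap is replaced by $\min_\theta R(\theta)$, and no relation between the cross-entropy minimizer and the best policy is assumed.

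\section{Conclusion}\label{sec:conc}
When the reference policy is known, the star index of the comparison design determines how strongly RLHF must depend on an auxiliary preference model. A finite index $s$ gives the exact exponent $s+1$, and a random design of finite mean cost removes the dependence altogether.

Our results are statistical, and we make no claim about the cost of computing SFPO. The constants come from a compactness argument and may be large for small $\gamma$. The upper bounds use independent labels, so they do not cover comparisons extracted from one annotator's ranking. The best exponent of a given design may also be larger if the BT model is known to hold; Theorem~\ref{thm:budget}(b) only limits it in terms of the number of labels.

\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

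This supplement proves the results in the order in which they were stated. The constants $c,C>0$ may change from line to line.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:rep}}\label{sec:pfrep}
\begin{proof}
\textbf{Step 1: Bounding the reward.} Let $r$ solve \eqref{eq:foc} for a preference function $p$. Integrate that equation over a set $A$ of responses. Pairs inside $A$ contribute $\pr(A)^2/2$ to both sides, so
\[
\E\big[\I(Y\in A,Y'\notin A)\,\sigma\{r(Y)-r(Y')\}\big]\ge\gamma\,\pr(A)\{1-\pr(A)\}.
\]
Let $H$ be the distribution function of $r(Y)$, let $\ell=\log(2/\gamma)$, and take $A=\{r\le t\}$ with $t\ge\min r$. The left side is at most $H(t)[H(t+\ell)-H(t)+e^{-\ell}\{1-H(t)\}]$. Hence $H(t+\ell)-H(t)\ge\gamma/4$ whenever $H(t)\le1/2$. More than half of the mass therefore lies within $\ell\lceil2/\gamma\rceil$ of $\min r$. The same holds for $\max r$ by symmetry. After a shift, $r$ takes values in $[0,R_\gamma]$, where $R_\gamma=2\ell\lceil2/\gamma\rceil$.

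\textbf{Step 2: An equation in terms of Borda scores.} For a probability measure $\lambda$ on $[0,R_\gamma]$, put $\Phi_\lambda(t)=\int\sigma(t-t')\,\lambda(dt')$. This is a smooth increasing diffeomorphism from $\mathbb R$ onto $(0,1)$. Let $\mu$ be the image of $\lambda$ under $\Phi_\lambda$, and let $\cM$ be the set of all such $\mu$. Each has mean $1/2$ and is supported in $I_0=[\sigma(-R_\gamma),\sigma(R_\gamma)]$. Fix a compact interval $I\subset(0,1)$ with $I_0$ in its interior. The function $\rho_\mu=\Phi_\lambda^{-1}-\Phi_\lambda^{-1}(1/2)$ solves
\begin{equation}\label{eq:link}
\int\sigma\{\rho(b)-\rho(b')\}\,\mu(db')+\rho(1/2)=b,\qquad b\in I .
\end{equation}
If $\lambda$ is the law of $r(Y)$, then $b(y)=\Phi_\lambda(r(y))$. Thus $\mu$ is the law of $b(Y)$, and $r(y)=\rho_\mu(b(y))$ up to a constant.

For $\mu\in\cM$, the continuous solution of \eqref{eq:link} is unique. Indeed, integrating against $\mu$ gives $\rho(1/2)=0$. Given two solutions, subtract their equations, multiply by their difference and integrate against $\mu$. After symmetrizing in $(b,b')$, strict monotonicity of $\sigma$ shows that the difference is constant $\mu$-almost everywhere. By \eqref{eq:link} it equals the same constant on all of $I$, and it vanishes at $1/2$.

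\textbf{Step 3: Smooth dependence on $\mu$.} Let $\cH$ be the dual of the Sobolev space $H^{q+1}(I)$, and let $\mathcal C=C^{q+1}(I)$. The map $b\mapsto\delta_b\in\cH$ is $C^q$, because $H^{q+1}(I)$ embeds in $C^{q,1/2}(I)$. The set $\cM$ is compact in $\cH$. To see this, note that $\lambda\mapsto\mu$ is weakly continuous, and that weak convergence of probability measures on $I$ implies convergence in $\cH$ by equicontinuity of the unit ball of $H^{q+1}(I)$.

Read the integral in \eqref{eq:link} as a duality pairing. Its left side is then a $C^\infty$ map from $\mathcal C\times\cH$ to $\mathcal C$. Indeed, $\rho\mapsto\sigma\{\rho(b)-\rho(b')\}$ is smooth into the Banach algebra of functions with continuous mixed derivatives of order at most $q+1$ in each variable, and the pairing is bounded and bilinear. At $(\rho_\mu,\mu)$ with $\mu\in\cM$, the derivative in $\rho$ is
\[
(\mathcal Lh)(b)=\int\sigma'\{\rho_\mu(b)-\rho_\mu(b')\}\{h(b)-h(b')\}\,\mu(db')+h(1/2).
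\]
This is multiplication by a smooth positive function plus an operator that is bounded from $C(I)$ to $\mathcal C$, and hence compact on $\mathcal C$. By the Fredholm alternative, $\mathcal L$ is invertible if it is injective.

Suppose that $\mathcal Lh=0$. Integrating against $\mu$ gives $h(1/2)=0$, since $\sigma'$ is even. Integrating against $h\,d\mu$ then shows that $h$ is constant $\mu$-almost everywhere. The equation extends this constant to all of $I$, so $h=0$. The implicit function theorem now gives a $C^\infty$ solution of \eqref{eq:link} on a ball in $\cH$ around each point of $\cM$. By Step 2, it agrees with $\rho_\mu$ on $\cM$.

\textbf{Step 4: Gluing.} Shrink each ball so that the derivatives of its solution up to order $q$ are bounded. Cover $\cM$ by finitely many concentric balls of half the radius, the first being centered at $\delta_{1/2}\in\cM$. Let $\rho^{(i)}$ be the corresponding solutions. Choose smooth radial cutoffs $\chi_i$ that equal one on the smaller balls and are supported in the larger ones. Let $\chi$ be a smooth function supported in the interior of $I$ and equal to one near $I_0$. Then
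\[
u(b)=\chi(b)\delta_b,\qquad \Psi(b,\mu)=\chi(b)\sum_i\chi_i(\mu)\prod_{i'<i}\{1-\chi_{i'}(\mu)\}\,\rho^{(i)}_\mu(b)
\]
have the required properties. For later use, note that $\Psi(\cdot,\mu)$ agrees on $I_0$ with a solution of \eqref{eq:link} for \emph{every} $\mu\in\cH$ near $\delta_{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Fix a prompt, put $e=b^*-b_\eta$, and let
\[
f_y(t)=\Psi\big(b_\eta(y)+te(y),\ \E\,u(b_\eta(Y)+te(Y))\big),\qquad t\in[0,1].
\]
Then $f_y(0)=r_\eta(y)$ and $f_y(1)=r^*(y)$. Expanding $u$ and $\Psi$, the Taylor polynomial of $f_y$ of degree $k$ at zero takes at $t=1$ the value
\[
T_k(y)=\sum_{d\in\mathcal D_k}\E\Big[\kappa_d(y,Y_1,\dots,Y_m)\,e(y)^{d_0}\prod_{i=1}^me(Y_i)^{d_i}\Big].
\]
By the chain rule, $|f_y^{(k+1)}|$ is bounded by a sum of finitely many terms $C|e(y)|^{d_0}\prod_{i\ge1}\E|e(Y)|^{d_i}$ with $\sum_id_i=k+1$. The inequalities of H\"older and Young give
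\begin{equation}\label{eq:rem}
|r^*(y)-T_k(y)|\le C\big\{|e(y)|^{k+1}+\E|e(Y)|^{k+1}\big\}.
\end{equation}
The same argument with the first derivative gives
\begin{equation}\label{eq:lip}
\|r^*-r_\eta\|_\infty\le C\|p^*-p_\eta\|_\infty .
\end{equation}

In \eqref{eq:sfpo}, condition on the prompt, the graph and the responses at the centers of $F_d$. The leaves are distinct vertices, so the residuals are independent. The residual on an edge with center $Y_i$ has mean $e(Y_i)$. Hence $\E\widehat J_k(\pi)=\E[w_\pi(Y)T_k(Y)]$. By \eqref{eq:rem} and Jensen's inequality, its bias is at most $C\Lambda\,\E|p_\eta-p^*|^{k+1}$.

Each record contributes at most $C\Lambda$ in absolute value to the average in \eqref{eq:sfpo}. Hoeffding's inequality gives $\E\max_\pi|\widehat J_k(\pi)-\E\widehat J_k(\pi)|\le C\Lambda\sqrt{\log M/n}$. The theorem follows from $\Reg(\widehat\pi)\le2\max_\pi|\widehat J_k(\pi)-J(\pi)|$.
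\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{sec:pflow}
\begin{proof}
By \eqref{eq:lip}, the policy that is greedy for $r_\eta$ has regret at most $C\eps$. Together with Theorem~\ref{thm:upper}, this proves the upper bound in \eqref{eq:rate}.

Put $j=s+1$. There is a star forest $F$ with $j$ edges such that $\PP(F\subseteq G)=0$. Let its stars have $d_0,\dots,d_m\ge1$ edges. Steps 1--5 prove the lower bound $c\eps^j$. Since $\cR_n$ is nondecreasing in $\eps$, it suffices to treat $\eps$ below a constant depending on $F$ and $\gamma$.

\textbf{Step 1: The construction.} Divide the responses into classes $A_i$, $0\le i\le m$, and $B_{il}$, $1\le l\le d_i$, with positive reference masses $\alpha_i$ and $\alpha_{il}$. Split $A_0$ into two halves $A_0^+$ and $A_0^-$ of equal mass. Each of these halves, and each other class, contains $N$ equally likely responses, where $N$ is a multiple of $2^j$. Let $p_\eta$ be the BT preference function of a reward that is constant on each class, including $A_0$. Write $t$ for the vector of these constants. The pair $(\alpha,t)$ ranges over the convex, relatively open set $\mathcal O$ on which the masses are positive and sum to one, and $\gamma<p_\eta<1-\gamma$.

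Given $\tau\in\{\pm1\}^{m+1}$, attach a vector $\xi(y)\in\{\pm1\}^{d_i}$ to each $y\in A_i$. For $i\ge1$, use each vector with coordinate product $\tau_i$ equally often, in a uniformly random arrangement. On $A_0^\pm$, do the same with product $\pm\tau_0$. Set
\[
p^*(y,y')=p_\eta(y,y')+\eps\,\xi_l(y)\qquad\text{for }y\in A_i,\ y'\in B_{il}.
\]
Define the reversed pairs by \eqref{eq:pref}, and put $p^*=p_\eta$ elsewhere. For small $\eps$, this is a preference function within $\eps$ of $p_\eta$.

There are $N$ equally likely prompts. Draw a uniform sign $\omega$. Independently at each prompt, draw $\tau$ uniformly subject to $\prod_{i=0}^m\tau_i=\omega$, and then draw the arrangements. Let $\Pi=\{\pi_+,\pi_-\}$, where $\pi_\pm$ is $\pr$ conditioned on $A_0^\pm$.

\textbf{Step 2: The data do not reveal $\omega$.} Fix $n$ and let $N\to\infty$. With probability tending to one, no prompt is repeated and no response is repeated within a record. On this event the sign vectors at the vertices are sampled without replacement. At a vanishing cost in total variation, we may take them to be independent given $\tau$ and uniform subject to their products.

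Condition on the graph and the responses of one record. Call $i$ \emph{exposed} if some vertex with a response in $A_i$ has neighbors in all of $B_{i1},\dots,B_{id_i}$. The classes are disjoint, so if every $i$ were exposed, $G$ would contain $F$. Thus some $i$ is not exposed. At each vertex in $A_i$, the labels then depend on a proper subset of the coordinates of $\xi$. These coordinates are uniform whatever the value of $\tau_i$. The remaining coordinates of $\tau$ are uniform whatever the value of $\omega$. So the law of the record does not depend on $\omega$. The total variation distance between the two laws of the data therefore tends to zero.

\textbf{Step 3: The reward gap.} We use Lemma~\ref{lem:rep} with $q=j+1$, and with the maps constructed in Section~\ref{sec:pfrep}. For a $C^a$ map $f$ and independent uniform signs $\zeta_1,\dots,\zeta_a$, the fundamental theorem of calculus gives
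\begin{equation}\label{eq:diff}
\E\Big[\Big(\prod_l\zeta_l\Big)f\Big(z+\sum_l\zeta_lz_l\Big)\Big]=2^{-a}\int_{[-1,1]^a}f^{(a)}\Big(z+\sum_l\vartheta_lz_l\Big)[z_1,\dots,z_a]\,d\vartheta .
\end{equation}
Let $b_i$ and $b_{il}$ be the Borda scores of the classes under $p_\eta$. Under $p^*$, a response $y\in A_i$ has score $b_i+\eps\sum_l\alpha_{il}\xi_l(y)$. A response in $B_{il}$ has score $b_{il}-\eps\alpha_i\tau_i$ if $i\ge1$ and $d_i=1$. Otherwise it has score $b_{il}$, because the signs are balanced.

The law of $b^*(Y)$ does not depend on $\tau_0$, which only swaps the two halves of $A_0$. Each other $\tau_i$ affects only its own classes. The law therefore has the form $\mu^\eps+\sum_{i=1}^m\tau_i\nu_i^\eps$. As $\eps\to0$ we have $\mu^\eps\to\mu_\eta$ in $\cH$, and \eqref{eq:diff} gives
\[
\nu_i^\eps=\eps^{d_i}\alpha_i\Big(\prod_l\alpha_{il}\Big)\{\nu_i+o(1)\},\qquad \nu_i=u^{(d_i)}(b_i)-\I(d_i=1)\,u'(b_{i1}).
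\]
Given $\omega$, the expected reward of $\pi_+$ minus that of $\pi_-$ is $\omega g(\eps)$, where
\[
g(\eps)=2\,\E\Big[\Big(\prod_{i=1}^m\tau_i\Big)\Big(\prod_{l=1}^{d_0}\zeta_l\Big)\Psi\Big(b_0+\eps\sum_l\alpha_{0l}\zeta_l,\ \mu^\eps+\sum_{i=1}^m\tau_i\nu_i^\eps\Big)\Big]
\]
and all signs in this expectation are independent and uniform. By \eqref{eq:diff} again,
\begin{equation}\label{eq:gap}
g(\eps)=c(\alpha)\,\Gamma(\alpha,t)\,\eps^j+o(\eps^j),\qquad \Gamma(\alpha,t)=\partial_b^{d_0}\D^m\Psi(b_0,\mu_\eta)[\nu_1,\dots,\nu_m],
\end{equation}
where $c(\alpha)=2\prod_{i\ge1}\alpha_i\prod_{i\ge0,\,l}\alpha_{il}>0$.

Responses with the same class and sign vector can be merged in \eqref{eq:foc}. The resulting finite system does not depend on $N$. It is analytic in $(\eps,\alpha,t)$, and its Jacobian is nonsingular modulo constants. Hence $g$ is jointly real analytic near $\eps=0$. By \eqref{eq:gap}, $\Gamma$ is real analytic on $\mathcal O$.

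\textbf{Step 4: $\Gamma$ is not identically zero.} Give every class $B_{il}$ reward zero. Give $A_i$ reward $2\operatorname{artanh}v_i$, with $v_i$ near zero, and let $\alpha_0,\dots,\alpha_m\to0$. Then $\mu_\eta\to\delta_{1/2}$, $b_{il}\to1/2$ and $b_i\to\bar b_i:=(1+v_i)/2$. By continuity of the derivatives of $\Psi$ and $u$, $\Gamma$ has a limit $\Gamma_0(v_0,\dots,v_m)$. It suffices to show that $\Gamma_0$ does not vanish identically near zero. If $m=0$, then $\Gamma_0=\logit^{(d_0)}(\bar b_0)$, and the claim holds because $\logit$ is not a polynomial.

Let $m\ge1$. Consider the solution $\rho$ of \eqref{eq:link} at $\mu=\delta_{1/2}+\sum_{i=1}^ma_i\delta_{\bar b_i}$, for small $a$. Put $x_i=\tanh[\{\rho(\bar b_i)-\rho(1/2)\}/2]$. Subtracting the equation at $1/2$ from the equation at $\bar b_i$ gives
\begin{equation}\label{eq:sys}
x_i+\sum_{i'=1}^ma_{i'}h(x_i,x_{i'})=v_i\quad(0\le i\le m),\qquad h(x,x')=\frac{x(1-x'^2)}{1-xx'} .
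\end{equation}
Let $Q(v)$ be the coefficient of $a_1\cdots a_m$ in $2\operatorname{artanh}x_0$. It equals $\D^m\Psi(\bar b_0,\delta_{1/2})[\delta_{\bar b_1},\dots,\delta_{\bar b_m}]$ up to a term that does not involve $v_0$. Since $d_0\ge1$, we obtain $\Gamma_0$ from $2^j\partial_{v_0}^{d_0}\cdots\partial_{v_m}^{d_m}Q$ by successively subtracting the value at $v_i=0$, for each $i\ge1$ with $d_i=1$.

First treat $x_1,\dots,x_m$ as parameters in the equation for $x_0$. By the Lagrange inversion formula, for nonempty $S\subseteq\{1,\dots,m\}$ the coefficient of $\prod_{i\in S}a_i$ in $2\operatorname{artanh}x_0$ is
\begin{equation}\label{eq:lag}
(-1)^{|S|}\,\partial_{v_0}^{|S|-1}\Big[\frac{2}{1-v_0^2}\prod_{i\in S}h(v_0,x_i)\Big].
\end{equation}
Now substitute $x_i=x_i(a)$. The equations in \eqref{eq:sys} with $i\ge1$ do not involve $v_0$. The Taylor coefficients of their solution are polynomials in $v_1,\dots,v_m$ and the quantities $(1-v_iv_{i'})^{-1}$ with $i,i'\ge1$. Thus $Q=\sum_SQ_S$, where $Q_S$ is rational and its denominator involves only
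\[
1-v_0^2,\qquad 1-v_iv_{i'}\quad(i,i'\ge1),\qquad 1-v_0v_i\quad(i\in S).
\]
For the full set $S$, the term $Q_S$ is \eqref{eq:lag} with $x_i=v_i$. In particular, $\Gamma_0$ is a rational function.

Fix $v_0\in(0,1)$ and expand this rational function as a Laurent series in $z_i=v_i-1/v_0$, $1\le i\le m$. At $z=0$ we have $1-v_iv_{i'}=1-v_0^{-2}\ne0$ for $i,i'\ge1$. Consider the monomials in which all $m$ exponents are negative. A term $Q_S$ with $i\notin S$ contributes none, since it and its derivatives have no pole in $z_i$. A term in which $v_i$ has been set to zero contributes none either. Only the derivative of \eqref{eq:lag} for the full set remains. There, $h(v_0,v_i)=(v_i^2-1)/z_i$ and $\partial z_i/\partial v_0=v_0^{-2}$. Its part of lowest total degree is therefore a nonzero multiple of
\[
(\partial_{z_1}+\dots+\partial_{z_m})^{d_0+m-1}\,\partial_{z_1}^{d_1}\cdots\partial_{z_m}^{d_m}\,\frac1{z_1\cdots z_m}.
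\]
All monomials in this expression have the same sign, and all their exponents are negative. So $\Gamma_0$ is a nonzero rational function, and it cannot vanish on a neighborhood of zero.

\textbf{Step 5: The regret.} By analyticity and Step 4, $\Gamma\ne0$ on a dense subset of $\mathcal O$. Choose $(\alpha,t)$ in this subset such that $\alpha_0>2/3$ and $A_0$ has strictly the largest reward. Then $w_{\pi_\pm}\le2/\alpha_0<3$. For small $\eps$ we have $|g(\eps)|\ge c\eps^j$, and every response in $A_0$ has a larger reward $r^*$ than every response outside it. None of these choices depends on $N$ or $n$.

Let $\omega'=\omega\operatorname{sign}g(\eps)$. At a prompt $x$ outside the sample, $\tau$ and the arrangements are independent of the data given $\omega$. The conditional expected reward of a response in $A_0^\pm$ is then the expected average reward of that half. So at $x$, the conditional expected advantage of $\pi_{\omega'}$ over $\widehat\pi$ is at least $|g(\eps)|\{1-\widehat\pi(A_0^{\omega'}|x)\}$. The sampled prompts have mass at most $n/N$, and rewards are bounded. Averaging over the prior,
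\[
\E\Reg(\widehat\pi)\ge|g(\eps)|\,\E\{1-\widehat\pi(A_0^{\omega'}|X)\}-Cn/N .
\]
Since $\widehat\pi(A_0^+|X)+\widehat\pi(A_0^-|X)\le1$, Step 2 shows that the last expectation is at least $1/2-o(1)$ as $N\to\infty$, uniformly over algorithms. Hence $\cR_n\ge c\eps^j$.

\textbf{Step 6: The statistical term.} Take two equally likely responses, $p_\eta\equiv1/2$, and $n_0=\lfloor\log_2M\rfloor$ equally likely prompts. At each prompt the preference probability is $1/2\pm\Delta$, where $\Delta=c\min\{\eps,\sqrt{n_0/n}\}$. Let $\Pi$ contain all deterministic policies. If a record has $\bar k$ labels on average, changing one sign changes the law of the data by a KL divergence of at most $C\Delta^2n\bar k/n_0$. This is at most $1/2$ for small $c$. By Pinsker's inequality, under independent uniform signs any algorithm gives expected probability at least $1/4$ to the worse response at each prompt. Each such choice costs $\logit(1/2+\Delta)\ge4\Delta$. Thus $\cR_n\ge\Delta$. Combining this with Step 5 proves \eqref{eq:rate}.
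\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}
\begin{proof}
\textbf{Part (a).} A uniformly random star forest with $s$ edges has index $s$ and at most $2s\le K$ vertices. Theorem~\ref{thm:minimax} gives the upper bound.

For the lower bound, use Section~\ref{sec:pflow} with $F$ consisting of $s+1$ disjoint edges. A label depends on $\tau$ only if it compares $A_i$ with $B_{i1}$ for some $i$, and then only through $\tau_i$. The two budgets allow at most $s$ such indices at a prompt. Any $s$ coordinates of $\tau$, even if chosen adaptively, are independent and uniform under either value of $\omega$. So the conclusion of Step 2 holds when no prompt is repeated. Steps 3--5 are unchanged. Step 6 holds with $\bar k=k$, by the chain rule for KL divergence.

\textbf{Part (b).} Take two equally likely responses $y_\pm$ and two groups of $N$ equally likely prompts. Fix $j>k$ and $p_0\in(\gamma,1-\gamma)$, and let $p_\eta(y_+,y_-)=p_0$. As before, it suffices to treat small $\eps$. Independently at each prompt, set
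\[
p^*(y_+,y_-)=p_0+\eps(\xi_1+\dots+\xi_j)/j,
\]
where the signs are uniform subject to having product $\omega$ in the first group and $-\omega$ in the second. A label can be generated by picking a uniform index $l$ and tossing a coin with mean $p_0+\eps\xi_l$. Then $k$ labels involve fewer than $j$ signs. The data therefore do not depend on $\omega$ unless a prompt is repeated.

The expected reward difference between $y_+$ and $y_-$ is $\bar g+\omega g$ in the first group and $\bar g-\omega g$ in the second. Here $\bar g$ is its expectation under independent signs, and \eqref{eq:diff} gives $g=(\eps/j)^j\{\logit^{(j)}(p_0)+o(1)\}$. Let $\pi_+$ play $y_+$ in the first group and $y_-$ in the second, and let $\pi_-$ do the opposite. Then $J(\pi_+)-J(\pi_-)\to\omega g$ in $L^1$ as $N\to\infty$. Any choice between the two policies has expected regret at least $|g|/2-o(1)$. Taking $j=k+1$ and $p_0$ with $\logit^{(j)}(p_0)\ne0$ proves the first claim.

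For the second, take $p_0=1/2$ and the odd $j\in\{k+1,k+2\}$. Then $\bar g=0$ and $\logit^{(j)}(1/2)>0$. At each unseen prompt, $\pi_\omega$ plays the response whose conditional expected reward is larger by $g$. The argument of Step 5 applies to any output policy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}
\begin{proof}
\textbf{Part (a).} Let $f$ be a map between separable Hilbert spaces with bounded derivatives of orders $0,1,2$. Let $a\in\{2,4\}$, and suppose that $\E\|V\|^{2a}\le C$. Write $\Delta_l$ for the expression in braces in $\mathcal U(f,V)$ when $L=l$. Its linear terms cancel, so $\|\Delta_l\|\le C\|\bar V'-\bar V''\|^2$. The Marcinkiewicz--Zygmund inequality in Hilbert space gives $\E\|\Delta_l\|^a\le C2^{-la}$. Hence
\[
\sum_{l\ge1}\varpi_l^{1-a}\,\E\|\Delta_l\|^a\le C\sum_{l\ge1}2^{l(a-5)/4}<\infty,
\]
and $\E\|\mathcal U(f,V)\|^a\le C$. The series $\E f(V_1)+\sum_l\E\Delta_l$ converges absolutely and telescopes. By the law of large numbers, its sum is $f(\E V)$. Thus $\E\,\mathcal U(f,V)=f(\E V)$.

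Apply this with $f=u$ and $a=4$, conditionally on $Y$. It gives $\E U=\E u(b^*(Y))$ and $\E\|U\|^4\le C$. Apply it again with $f=\Psi$, $V=(Z(y),U)$ and $a=2$. Lemma~\ref{lem:rep} gives the claim.

\textbf{Part (b).} Let $A=\sqrt{n/\log M}$. By (a), clipping $\widehat r$ at $\pm A$ changes its conditional mean by at most $C/A$. Each clipped summand of $\widehat J_\infty(\pi)$ is bounded by $\Lambda A$ and has variance at most $C\Lambda$. Bernstein's inequality gives
\[
\E\max_\pi|\widehat J_\infty(\pi)-J(\pi)|\le C\big\{A^{-1}+\sqrt{\Lambda\log M/n}+\Lambda A\log M/n\big\}\le C\Lambda\sqrt{\log M/n}.
\]
This proves the regret bound. The minimax statement follows by adding \eqref{eq:lip} and Step 6 of Section~\ref{sec:pflow}.

\textbf{Part (c).} If $s(\cG)<\infty$, Theorem~\ref{thm:minimax} shows that $\cR_n$ stays away from zero. Suppose that $s(\cG)=\infty$, and fix $\delta>0$. Choose a finite set of rooted forests with total probability at least $1-\delta$ under $\cG_\infty$. Setting $\widehat r$ to zero outside this set changes its mean by at most $C\sqrt\delta$, by (a) and the Cauchy--Schwarz inequality.

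Each chosen forest $F$ satisfies $\PP(F\subseteq G)>0$. When it occurs in $G$, evaluate $w_\pi\widehat r$ on a copy of it selected from $G$ alone. Multiply by the probability of $F$ under $\cG_\infty$, divide by $\PP(F\subseteq G)$, and sum over the chosen forests. This estimate of $J(\pi)$ has bias at most $C\sqrt\delta$ and is bounded uniformly over instances. By Hoeffding's inequality, maximizing its average over the records gives $\limsup_n\cR_n\le C\sqrt\delta$. Finally let $\delta\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Let $\widehat J_\beta$ be the empirical penalized objective, and put $\Delta=\sup_\Theta\|\nabla(\widehat J_\beta-J_\beta)\|$. Since $\widehat J_\beta(\widehat\theta)\ge\widehat J_\beta(\theta^*)$,
\[
c_0\|\widehat\theta-\theta^*\|^2\le J_\beta(\theta^*)-J_\beta(\widehat\theta)\le\Delta\|\widehat\theta-\theta^*\| .
\]
The gap is therefore at most $\Delta^2/c_0$. By \eqref{eq:rem}, the gradient of $\E\widehat J_\beta-J_\beta$ is bounded by $C\|p_\eta-p^*\|_\infty^{k+1}$. For the unclipped $\widehat J_\infty$ it is zero, by Theorem~\ref{thm:free}(a).

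The contribution of one record to $\nabla\widehat J_\beta$ is bounded and Lipschitz in $\theta$, with a constant $C$ for finite $k$ and $C(1+|\widehat r|)$ in the model-free case. Each coordinate thus ranges over a class with a square-integrable envelope and polynomial uniform covering numbers. For such a class, the expected squared supremum of the centered empirical mean is at most $C/n$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). This bounds $\E\Delta^2$ as required.
\end{proof}

\end{document}
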